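# Proximity Bounds for the Bike-Dock Reallocation Problem with Seasonal Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the re-allocation of docks in a bike sharing system when one allocation of docks has to serve $T$ seasons, each with its own placement of bikes. For $n$ stations and scaling unit $\lambda\ge2$, the worst-case distance between optimal solutions of the problem and of its scaled version is shown to be $((\frac12+o(1))\sqrt m)^m\,n\lambda$, where $m=\min\{n,T\}$. To obtain the constant $\frac12$, we close the exponential gap in the bounds of Alon and Vũ for inverses of 0-1 matrices. We also show that the problem is NP-hard, and that $\Theta(\sqrt T)$ spare bikes are necessary (unless P = NP) and sufficient to reach the optimal cost in polynomial time.

## 1. Introduction.

In a station-based bike sharing system, docks are moved rarely, whereas bikes are redistributed every night. The *dock re-allocation problem* of Freund, Henderson, and Shmoys [7] chooses both for a single pattern of demand. For demand that changes with the season, they suggest averaging the costs. This keeps the problem tractable, but prescribes the same placement of bikes for every kind of day. In this note only the docks are common to all seasons, and we ask what becomes of the proximity theorem on which scaling algorithms for the problem rest. We know of no earlier work on this question.

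Let $N=\{1,\dots,n\}$ be the set of stations, and write $y(S)=\sum_{i\in S}y(i)$. The variable $x(i)$ is the number of docks at station $i$, and $b_t(i)$ is the number of bikes placed there in season $t\in\{1,\dots,T\}$. A multimodular function $c_{it}(d,b)$ (see Section 2) gives the expected number of dissatisfied users at station $i$ in season $t$ when the day starts with $d$ open docks and $b$ bikes. The requirements, all with nonnegative integer data, are as follows:

- The docks are obtained from the present allocation $\bar x$ by moving at most $\gamma$ of them.
- They respect bounds $\ell\le x\le u$, which $\bar x$ also satisfies.
- At most $B_t$ bikes are used in season $t$.

This gives the *seasonal dock re-allocation problem*:

$$
\begin{array}{l|ll}
\text{(SDR)}&\text{Minimize}& c(x,b)=\sum_{t=1}^T\sum_{i\in N}c_{it}\big(x(i)-b_t(i),\,b_t(i)\big)\\
&\text{subject to}& x(N)=\bar x(N),\quad \|x-\bar x\|_1\le 2\gamma,\quad \ell\le x\le u,\\
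&& b_t(N)\le B_t,\quad 0\le b_t\le x\qquad(t=1,\dots,T),\\
&& x,b_1,\dots,b_T\in\mathbb Z^n .
\end{array}
$$

The case $T=1$ is the problem treated in [7, 18]. In the scaled problem SDR$(\lambda)$, the variables move in steps of $\lambda$.

For one season, Freund et al. bounded the distance between the scaled and the unscaled optimum by $16n^6(n+4)\lambda$. Shioura reduced this to a linear bound.

**Proposition 1** ([18, Theorem 5]). *Let $T=1$, and fix which stations may gain docks and which may lose them as in [18, Section 2]. Then every optimal dock vector of the scaled problem is within $\ell_1$-distance $10n\lambda$ of an optimal dock vector of the unscaled problem.*

Let $\mathrm{Prox}(n,T,\lambda)$ be the least number with the following property: in every instance with $n$ stations and $T$ seasons, for every optimal solution $(x,b)$ of SDR$(\lambda)$, some optimal solution $(x^*,b^*)$ of SDR satisfies $\|x^*-x\|_1\le\mathrm{Prox}(n,T,\lambda)$. Our main result determines its growth.

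**Theorem 2.** *Let $\lambda\ge2$ and $m=\min\{n,T\}$. Then*

$$
\mathrm{Prox}(n,T,\lambda)=\Big(\big(\tfrac12+o(1)\big)\sqrt m\Big)^{m}\,n\lambda ,
$$

*where $o(1)$ tends to zero as $m\to\infty$, uniformly in $n$, $T$, and $\lambda$.*

Thus the bound stays linear in $n$ for a fixed number of seasons, but its coefficient grows faster than exponentially. The growth stops once there are as many seasons as stations, although every further season adds $n$ variables and a coupling constraint.

The lower bound needs 0-1 matrices with very large inverses. Graham and Sloane [8] asked how large an entry of the inverse of a 0-1 matrix of order $k$ can be. Alon and Vũ [1], building on Håstad [11], placed the answer between $((\frac14-o(1))\sqrt k)^k$ and $((\frac12+o(1))\sqrt k)^k$, and these are the best bounds known to us. Their matrices would leave a gap of about $2^m$ in Theorem 2. We show by a different construction that the upper bound is the correct one. An integer matrix is called *unimodular* if its determinant is $\pm1$.

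**Theorem 3.** *For every $k$ there is a unimodular 0-1 matrix of order $k$ whose inverse has an entry of absolute value at least $((\frac12-o(1))\sqrt k)^k$.*

The number of seasons also governs the complexity of SDR. By a *solution with $s$ spare bikes* we mean a feasible solution of the problem in which each $B_t$ is replaced by $B_t+s$.

**Theorem 4.**
*(i) For fixed $T$, SDR can be solved with $O(n^{2T+4}\log(2+\bar x(N)))$ arithmetic operations and function evaluations.*

*(ii) For arbitrary $T$ and rational costs, one can find in polynomial time a solution with $O(\sqrt T)$ spare bikes whose cost is at most the optimal value of SDR.*

*(iii) For some constant $\varepsilon_0>0$, the task in (ii) with $\varepsilon_0\sqrt T$ spare bikes is NP-hard. In particular, SDR is NP-hard.*

Our upper bounds follow the cone decomposition method of Cook et al. [4] and Hochbaum and Shanthikumar [12]. General results on block-structured integer programs [6] bound the relevant augmenting vectors by $T^{O(T)}$, which gives neither the right exponent nor a bound independent of $T$. Rounding of Shapley–Folkman type, used recently for coupled M-convex functions in [15], gives a violation linear in the number of coupling constraints. The order $\sqrt T$ in Theorem 4 comes from discrepancy theory [3, 19].

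Theorem 4 is proved in Appendix A.

## 2. Proximity Theorem for Problem SDR

This section gives explicit forms of the two halves of Theorem 2. Throughout, $n\ge2$.

Arrange the six vectors

$$(1,0),\ (0,1),\ (-1,1),\ (-1,0),\ (0,-1),\ (1,-1)$$

in this cyclic order. A function $\varphi:\mathbb Z_+^2\to\mathbb R$ is *multimodular* if

$$
\varphi(w+r+s)+\varphi(w)\ge\varphi(w+r)+\varphi(w+s) \tag{2.1}
$$

whenever $r,s$ are consecutive and all four points lie in $\mathbb Z_+^2$. These are the three inequalities used in [7, 18]. A convex function of one of the two variables is multimodular.

Fix a feasible solution $(\tilde x,\tilde b)$ of SDR. The problem SDR$(\lambda)$ is SDR with the additional constraints

$$
x\equiv\tilde x,\qquad b_t\equiv\tilde b_t\quad(t=1,\dots,T)\pmod\lambda .
$$

The choice of $(\tilde x,\tilde b)$ is regarded as part of the instance.

Let $\delta_k$ be the largest absolute value of the determinant of a 0-1 matrix of order $k$. It is nondecreasing in $k$, and Hadamard's inequality gives

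$$
\delta_k\le (k+1)^{(k+1)/2}\,2^{-k}. \tag{2.2}
$$

Let $\kappa_k$ be the largest absolute value of an entry in the inverse of a unimodular 0-1 matrix of order $k$.

**Theorem 5.** *Let $\nu$ be a positive divisor of $\lambda$, and let $(x,b)$ be optimal for SDR$(\lambda)$. Then SDR$(\nu)$ has an optimal solution $(x^*,b^*)$ such that*

$$
\|x^*-x\|_1,\ \|b_t^*-b_t\|_1\ \le\ (T+2)(T+3)\,\delta_{T+2}\,(n+1)\lambda\qquad(t=1,\dots,T), \tag{2.3}
$$

$$
\|x^*-x\|_1\le n^3\,\delta_{n-1}\,\lambda . \tag{2.4}
$$

For $T=1$, the constant in (2.3) is larger than the one in Proposition 1. Our concern is the dependence on $T$.

**Theorem 6.** *Let $\lambda\ge2$ and $m=\min\{n,T\}\ge3$. There are an instance and an optimal solution $(x,b)$ of SDR$(\lambda)$ such that every optimal solution $(x^*,b^*)$ of SDR satisfies*

$$
\|x^*-x\|_\infty\ge\kappa_{m-2}\,(n-m+1)(\lambda-1).
$$

Apply Theorem 5 with $\nu=1$, using (2.3) if $T\le n$ and (2.4) otherwise. Since $n-m+1\ge n/m$, the two theorems give

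$$
\frac{\kappa_{m-2}}{2m}\ \le\ \frac{\mathrm{Prox}(n,T,\lambda)}{n\lambda}\ \le\ 2(m+3)^2\,\delta_{m+2}.
$$

Theorem 2 now follows from (2.2) and Theorem 3.

**Remark 7.** The lower bounds do not depend on the fleet size varying with the season. Put $B=\max_tB_t$, and add a station with exactly $B$ docks and cost $\max\{B-B_t-b,0\}$ in season $t$. In the instances for Theorems 6 and 4 (iii), one bike never saves more than one unit of cost, so it is optimal to serve the new station first. Hence every $B_t$ may be replaced by $B$.

## 3. Proof of Proximity Theorem

### 3.1. Proof of Theorem 5

We first turn the $\ell_1$-distance constraint into an extra season without cost. Given $x(N)=\bar x(N)$, the inequality $\|x-\bar x\|_1\le2\gamma$ holds if and only if some $b_0\in\mathbb Z^n$ satisfies

$$
b_0\ge0,\qquad x-b_0\le\bar x,\qquad b_0(N)\le\gamma .
$$

We regard $b_0$ as part of a solution, with no congruence condition. Apart from the congruences, every constraint is now a bound on one of the quantities

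$$
x(i),\quad b_t(i),\quad x(i)-b_t(i),\quad x(N),\quad b_t(N)\qquad(i\in N,\ 0\le t\le T). \tag{3.1}
$$

Among the optimal solutions of SDR$(\nu)$, choose $(x^*,b^*)$ to minimize $\|x^*-x\|_1+\sum_{t=0}^T\|b_t^*-b_t\|_1$. Put

$$
\Delta=x^*-x,\qquad \Gamma_t=b^*_t-b_t\quad(0\le t\le T).
$$

For real numbers, write $\alpha\sqsubseteq\beta$ if $\alpha$ lies in the closed interval between $0$ and $\beta$. We use the following standard consequence of multimodularity, proved in Appendix B for completeness.

**Proposition 8.** *Let $\varphi$ be multimodular, let $w,w+z\in\mathbb Z^2_+$, and let $g\in\mathbb Z^2$ satisfy $g_1\sqsubseteq z_1$, $g_2\sqsubseteq z_2$, and $g_1+g_2\sqsubseteq z_1+z_2$. Then*

$$\varphi(w+g)+\varphi(w+z-g)\le\varphi(w)+\varphi(w+z).$$

Call a tuple $(g,h_0,\dots,h_T)$ of vectors in $\mathbb Z^n$ a *move* if $g(N)=0$, $\lambda g(i)\sqsubseteq\Delta(i)$ for all $i$, and

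$$
\lambda h_t(i)\sqsubseteq\Gamma_t(i),\qquad
\lambda\big(g(i)-h_t(i)\big)\sqsubseteq\Delta(i)-\Gamma_t(i),\qquad
\lambda h_t(N)\sqsubseteq\Gamma_t(N) \tag{3.2}
$$

for all $i\in N$ and $0\le t\le T$.

We claim that the only move is zero. For a move $(g,h)$, consider

$$(x+\lambda g,\ b+\lambda h)\qquad\text{and}\qquad(x^*-\lambda g,\ b^*-\lambda h).$$

At both points, each quantity in (3.1) lies between its values at $(x,b)$ and $(x^*,b^*)$. The first point is therefore feasible for SDR$(\lambda)$, and the second for SDR$(\nu)$. By Proposition 8, applied to every $c_{it}$, their costs add up to at most $c(x,b)+c(x^*,b^*)$. The first costs at least $c(x,b)$, so the second is optimal for SDR$(\nu)$. If the move were nonzero, this would contradict the choice of $(x^*,b^*)$.

Theorem 5 thus follows from the next two lemmas.

**Lemma 9.** *If the only move is zero, then (2.3) holds.*

**Lemma 10.** *If the only move is zero, then (2.4) holds.*

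### 3.2. Proof of Lemma 9

For each station let $v_i=(\Delta(i),\Gamma_0(i),\dots,\Gamma_T(i))\in\mathbb Z^{T+2}$. With $\chi$ denoting characteristic vectors,

$$
v_i=\sum_{\theta=1}^{\infty}\chi_{\{j\,:\,v_i(j)\ge\theta\}}+\sum_{\theta=1}^{\infty}\big(-\chi_{\{j\,:\,v_i(j)\le-\theta\}}\big).
$$

Collecting equal nonzero terms expresses $v_i$ as a combination of at most $T+2$ vectors with positive weights. We call them the *columns of station $i$*. Each coordinate of such a column, and each difference of two coordinates, is zero or has the same sign as in $v_i$.

For each $t$ with $\Gamma_t(N)\ne0$, take also a *slack column*: the unit vector of season $t$ multiplied by $-\operatorname{sign}\Gamma_t(N)$, with weight $|\Gamma_t(N)|$.

Let $M$ be the matrix of all these columns, and $w$ the vector of their weights. Then $Mw=0$. The matrix has $T+2$ rows and $J\le(n+1)(T+2)$ columns, and each column is a 0-1 vector up to sign.

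By Cramer's rule, every extreme ray of the cone $\{q\ge0: Mq=0\}$ has an integer generator with at most $T+3$ nonzero entries, each at most $\delta_{T+2}$. By Carathéodory's theorem, $w=\sum_j\mu_jq_j$ for at most $J$ such generators $q_j$ and numbers $\mu_j\ge0$.

Suppose that $\mu_j\ge\lambda$ for some $j$, so that $0\le\lambda q_j\le w$. Let $(g(i),h_0(i),\dots,h_T(i))$ be the combination of the columns of station $i$ with the coefficients in $q_j$. The sign property above gives the conditions on a move at each station, and $Mq_j=0$ gives the conditions on $g(N)$ and $h_t(N)$.

This move is nonzero. Indeed, the slack columns are linearly independent, so $q_j$ uses a column of some station, and columns of one station cannot cancel. This contradiction shows that $\mu_j<\lambda$ for all $j$. Hence

$$\|w\|_1\le J(T+3)\,\delta_{T+2}\,\lambda .$$

Both $\|\Delta\|_1$ and $\|\Gamma_t\|_1$ are at most $\|w\|_1$, and (2.3) follows. ∎

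### 3.3. Proof of Lemma 10

Here we choose $g$ from $\Delta$ alone, so that it extends to a move whatever the seasons are.

**Lemma 11.** *Suppose that $g\in\mathbb Z^n$ satisfies*

$$
(n+1)\lambda\, g(S)\sqsubseteq\Delta(S)\qquad\text{for all }S\subseteq N. \tag{3.3}
$$

*Then there are $h_0,\dots,h_T$ such that $(g,h_0,\dots,h_T)$ is a move.*

*Proof.* The conditions on $g$ itself follow from (3.3). For an integer $\alpha$, put

$$\alpha^{\uparrow}=\lfloor\max\{\alpha,0\}/\lambda\rfloor,\qquad \alpha^{\downarrow}=(-\alpha)^{\uparrow}.$$

An integer $\eta$ satisfies $\lambda\eta\sqsubseteq\alpha$ exactly when $-\alpha^\downarrow\le\eta\le\alpha^\uparrow$.

If $\Delta(S)$ is a sum of at most $n+1$ integers $\alpha_j$, then

$$
-\sum_j\alpha_j^\downarrow\le g(S)\le\sum_j\alpha_j^\uparrow . \tag{3.4}
$$

Indeed, if $g(S)>0$, then (3.3) shows that the largest $\alpha_j$ is at least $\lambda g(S)$. The case $g(S)<0$ is symmetric.

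Fix $t$, and write $\Gamma=\Gamma_t$ and $E=\Delta-\Gamma$. Put

$$
L(i)=\max\{-\Gamma(i)^\downarrow,\ g(i)-E(i)^\uparrow\},\qquad
U(i)=\min\{\Gamma(i)^\uparrow,\ g(i)+E(i)^\downarrow\}.
$$

Condition (3.2) asks for an integer vector $h_t$ with $L\le h_t\le U$ and $-\Gamma(N)^\downarrow\le h_t(N)\le\Gamma(N)^\uparrow$. Such a vector exists provided that

$$
L\le U,\qquad L(N)\le\Gamma(N)^\uparrow,\qquad U(N)\ge-\Gamma(N)^\downarrow .
$$

The first inequality follows from (3.4) applied to $\Delta(i)=\Gamma(i)+E(i)$. For the second, let $S$ be the set of stations with $L(i)=g(i)-E(i)^\uparrow$. Apply (3.4) to

$$
\Delta(S)=\sum_{i\in S}E(i)+\sum_{i\notin S}\big(-\Gamma(i)\big)+\Gamma(N),
$$

which has $n+1$ terms. This gives

$$
L(N)=g(S)-\sum_{i\in S}E(i)^\uparrow-\sum_{i\notin S}\Gamma(i)^\downarrow\le\Gamma(N)^\uparrow .
$$

The third inequality is obtained by changing the signs of $g$, $\Delta$, and $\Gamma$. ∎

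We now prove Lemma 10. Let $C$ be the cone of all $g\in\mathbb R^n$ such that, for every $S\subseteq N$, the number $g(S)$ is zero or has the sign of $\Delta(S)$. This is a pointed polyhedral cone of dimension at most $n-1$, and it contains $\Delta$.

Each extreme ray of $C$ is determined by $n-1$ independent equations of the form $g(S)=0$. It therefore has an integer generator whose entries are at most $\delta_{n-1}$ in absolute value. Write $\Delta=\sum_j\mu_jg_j$ with at most $n-1$ such generators and $\mu_j\ge0$.

If some $\mu_j\ge(n+1)\lambda$, then $g_j$ satisfies (3.3), and Lemma 11 gives a nonzero move. Hence

$$\|\Delta\|_1\le(n-1)\cdot(n+1)\lambda\cdot n\,\delta_{n-1}\le n^3\delta_{n-1}\lambda. \qquad ∎$$

### 3.4. Proof of Theorem 6

Let $k=m-2$, and take a unimodular 0-1 matrix $A$ of order $k$ that attains $\kappa_k$. After permuting its rows, the first column $v$ of $A^{-1}$ has $\|v\|_\infty=\kappa_k$.

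Divide the stations into $H=\{1,\dots,k\}$, the station $k+1$, and $F=\{k+2,\dots,n\}$. Put

$$R=|F|(\lambda-1)=(n-m+1)(\lambda-1).$$

Define

$$
S_1=\{i\in H:A_{1i}=1\}\cup F,\qquad S_t=\{i\in H:A_{ti}=1\}\quad(2\le t\le k),
$$

and let $\deg(i)$ be the number of these sets that contain $i$.

Let $W\ge R(1+\|v\|_1)$ be a multiple of $\lambda$, and set $\bar x(i)=W$ for all $i$. The bounds are $W\le x(i)\le W+\lambda-1$ for $i\in F$, and $0\le x(i)\le 2W$ otherwise. Take $\gamma=nW$, so that the $\ell_1$-distance constraint is redundant. Let $B_t=\bar x(S_t)$ for $t\le k$ and $B_t=0$ for $t>k$. With $(\tilde x,\tilde b)=(\bar x,0)$, the scaled problem requires all variables to be multiples of $\lambda$.

With $\omega=1/(4k)$, the nonzero costs are

$$
\begin{aligned}
c_{it}(d,b)&=4\omega\max\{2W-b,0\}&&(t\le k,\ i\in S_t),\\
c_{i,k+1}(d,b)&=\omega\Big(2k-2\deg(i)+\frac{\chi_F(i)}{R}\Big)\max\{2W-d,0\}&&(i\in N).
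\end{aligned}
$$

These are user dissatisfaction functions in the sense of [7]. With probability equal to the coefficient, $2W$ users come to rent a bike (in the first line) or to return one (in the second), and otherwise nobody comes.

Fix a feasible dock vector $\bar x+y$, and minimize over the bikes. Up to an additive constant, season $t\le k$ then costs

$$-4\omega\min\{y(S_t),0\}=2\omega\big(|y(S_t)|-y(S_t)\big).$$

Since $y(N)=0$ and $\sum_i\deg(i)y(i)=\sum_ty(S_t)$, season $k+1$ costs $2\omega\sum_ty(S_t)-\omega\, y(F)/R$, again up to a constant. The total cost is therefore a constant plus $\omega\Phi(y)$, where

$$
\Phi(y)=2\sum_{t=1}^k|y(S_t)|-\frac{y(F)}R .
$$

In SDR$(\lambda)$, the bounds force $y(F)=0$, so $\Phi(y)\ge0$. The value $0$ is attained by $x=\bar x$ with $b_t=W\chi_{S_t}$ for $t\le k$ and $b_t=0$ otherwise. This solution is therefore optimal for SDR$(\lambda)$.

In SDR we have $y(F)\le R$, so $\Phi(y)\ge-1$. Equality holds exactly when $y(F)=R$ and all $y(S_t)$ vanish, that is, when

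$$
y(i)=\lambda-1\ \ (i\in F),\qquad y(i)=-R\,v(i)\ \ (i\in H),\qquad y(k+1)=R\,(v(H)-1).
$$

This vector is integral, and it respects the bounds by the choice of $W$. Hence the optimal dock vector $x^*$ is unique, and $\|x^*-\bar x\|_\infty\ge R\kappa_k$. ∎

## 4. Construction of 0-1 Matrices with Large Inverses

### 4.1. Proof of Theorem 3

We start from a matrix of nearly maximum determinant and border it, with few rows and columns, so that the determinant drops to $\pm1$. This takes three steps.

**Lemma 12.** *Let $p$ be sufficiently large, and suppose that a Hadamard matrix of order $p+1$ exists. Then there is a 0-1 matrix $M$ with $p$ rows and $p'$ columns, where $0<p'-p=O(p^{2/3}\log p)$, such that*

$$M\mathbb Z^{p'}=\mathbb Z^p\qquad\text{and}\qquad\sqrt{\det MM^{\top}}\ge(p+1)^{(p+1)/2}\,2^{-p}\,e^{-O(p^{3/4})}.$$

**Lemma 13.** *Let $M$ be a $p\times p'$ 0-1 matrix with $p'>p\ge3$ and $M\mathbb Z^{p'}=\mathbb Z^p$. By appending rows with integer entries in $[-p',p']$, one can complete $M$ to a unimodular matrix $U$ such that the last column of $U^{-1}$ has Euclidean length at least $\sqrt{\det MM^\top}$.*

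**Lemma 14.** *Let $U$ be a unimodular matrix of order $p'\ge2$ with entries in $[-p',p']$, in which all but $\rho$ rows are 0-1 vectors. Then $U^{-1}$ is a submatrix of the inverse of a unimodular 0-1 matrix of order $p'+O(\rho\log p')$.*

Let $k$ be large. By the prime number theorem for arithmetic progressions with its classical error term, there is a prime $p\equiv3\pmod4$ with

$$k/\ln^2k\le k-p\le2k/\ln^2k.$$

A Hadamard matrix of order $p+1$ then exists by Paley's construction [17].

The three lemmas give a unimodular 0-1 matrix of order $p+O(p^{2/3}\log^2p)\le k$. Its inverse has an entry of absolute value at least

$$
\frac{1}{\sqrt{p'}}\,(p+1)^{(p+1)/2}\,2^{-p}\,e^{-O(p^{3/4})}=\Big(\frac{\sqrt k}{2}\Big)^{k}e^{-O(k/\log k)} .
$$

A direct sum with an identity matrix brings the order to $k$. This proves Theorem 3. ∎

### 4.2. Proof of Lemma 12

Normalize the Hadamard matrix so that its first row and column consist of ones. Delete them, and replace $1$ by $0$ and $-1$ by $1$. The resulting matrix $A_0$ has all row sums equal to $(p+1)/2$, and it attains equality in (2.2).

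Put $\varepsilon=p^{-1/4}$ and $r=\lceil p^{2/3}\rceil$. Let $A$ arise from $A_0$ by flipping each entry independently with probability $\varepsilon$.

*The determinant.* With $J$ the all-ones matrix,

$$
\mathbb E A=(1-2\varepsilon)A_0+\varepsilon J=A_0\Big((1-2\varepsilon)I+\frac{2\varepsilon}{p+1}J\Big).
$$

Independence gives $\mathbb E\det A=\det\mathbb EA$, so $\mathbb E|\det A|\ge(1-2\varepsilon)^p\delta_p$. Since $|\det A|\le\delta_p$ always holds, the event

$$
|\det A|\ge\tfrac12(1-2\varepsilon)^p\,\delta_p \tag{4.1}
$$

has probability at least $\frac12(1-2\varepsilon)^p=e^{-O(p^{3/4})}$.

*The ranks modulo primes.* Let $q$ be a prime. In a subspace of $\mathbb F_q^p$ of dimension at most $p-r$, some $r$ coordinates are determined by the others. A given row of $A$ therefore lies in this subspace with probability at most $(1-\varepsilon)^r$; this observation is due to Odlyzko [16].

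If $A$ has rank at most $p-r$ modulo $q$, then some $r$ rows lie in the span of the other $p-r$ rows. This has probability at most $2^p(1-\varepsilon)^{r^2}$. The sum over all primes $q\le p^p$ is at most $(2p)^p\exp(-p^{13/12})$, which for large $p$ is smaller than the probability of (4.1).

Primes above $p^p$ do not divide a nonzero $\det A$. We can therefore fix a matrix $A$ that satisfies (4.1) and has rank greater than $p-r$ modulo every prime.

*The additional columns.* By the Smith normal form, the group $\mathbb Z^p/A\mathbb Z^p$ is generated by $r$ elements. Each has a representative $A\theta$ with $\theta\in[0,1)^p$, which is an integer vector with entries in $[0,p]$. Binary expansion writes this vector as an integer combination of $\lceil\log_2(p+1)\rceil$ vectors in $\{0,1\}^p$.

Append all these 0-1 vectors to $A$ as columns, and call the result $M$. Then $M\mathbb Z^{p'}=\mathbb Z^p$, and $\det MM^\top\ge(\det A)^2$ by the Cauchy–Binet formula. ∎

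### 4.3. Proof of Lemma 13

Since $M$ is surjective, its rows $u_1,\dots,u_p$ form part of a basis of $\mathbb Z^{p'}$. We add rows one at a time and keep this property. Denote the Gram–Schmidt vectors by $\hat u_1,\hat u_2,\dots$, and Euclidean length by $\|\cdot\|$.

Suppose that $u_1,\dots,u_j$ have been chosen, where $p\le j<p'$. Let $\Lambda$ be the projection of $\mathbb Z^{p'}$ onto the orthogonal complement of their span. This is a lattice of rank $p'-j$. It is generated by the projections of the unit vectors, which have length at most $1$. We choose a primitive vector $\hat u_{j+1}$ of $\Lambda$ as follows.

- If $\Lambda$ has rank $1$, take a generator. Its length is at most $1$.
- Otherwise, let $w$ be a shortest nonzero vector of $\Lambda$, and $w'$ a shortest vector not parallel to $w$. Both have length at most $1$. They attain the successive minima of the plane lattice $\Lambda\cap\operatorname{span}(w,w')$, so they form a basis of it. Thus $w'+sw$ is primitive for every integer $s$. Take $\hat u_{j+1}=w'+sw$ for the least $s\ge0$ that makes the length at least $1$. Then $1\le\|\hat u_{j+1}\|\le2$.

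Let $u_{j+1}\in\mathbb Z^{p'}$ be a vector projecting to $\hat u_{j+1}$. By primitivity, $u_1,\dots,u_{j+1}$ again form part of a basis. Subtracting integer multiples of $u_j,\dots,u_1$, in this order, we may assume that

$$u_{j+1}=\hat u_{j+1}+\sum_{i\le j}\theta_i\hat u_i,\qquad|\theta_i|\le\tfrac12 .$$

We have $\|\hat u_i\|^2\le p'$ for all $i$. Hence $\|u_{j+1}\|^2\le4+p'^2/4\le p'^2$, as required.

The final matrix $U$ is unimodular, so

$$
1=\prod_{j=1}^{p'}\|\hat u_j\|\ \ge\ \sqrt{\det MM^\top}\cdot\|\hat u_{p'}\| .
$$

The last column of $U^{-1}$ is orthogonal to $u_1,\dots,u_{p'-1}$ and has inner product $1$ with $u_{p'}$. Its length is therefore $1/\|\hat u_{p'}\|\ge\sqrt{\det MM^\top}$. ∎

### 4.4. Proof of Lemma 14

Consider the system $Uz=y$. A *gate* introduces a new variable $z'$ together with an equation

$$z'+(\text{a sum of distinct earlier variables})=0.$$

Negating a variable, doubling it, and summing any set of variables each take $O(1)$ gates.

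Let $u_j$ be a row of $U$ that is not a 0-1 vector. Write $u_j=\sum_s2^s(a_s-a'_s)$ with $O(\log p')$ vectors $a_s,a_s'\in\{0,1\}^{p'}$. By Horner's rule, $O(\log p')$ gates produce a variable $z''$ equal to $u_j\cdot z$. Replace the equation $u_j\cdot z=y_j$ by $z''=y_j$.

After this has been done for all $\rho$ rows, the system has a square 0-1 matrix

$$\begin{pmatrix}U'&E\\ E'&G\end{pmatrix},$$

where the last rows and columns belong to the gates. The block $G$ is triangular with unit diagonal. Eliminating the new variables recovers the original system, that is, $U'-EG^{-1}E'=U$. So the matrix has determinant $\det U$, and the upper left block of its inverse is $U^{-1}$. ∎

## Appendix A. Algorithms and Hardness

### A.1. Proof of Theorem 4 (i)

Take $(\tilde x,\tilde b)=(\bar x,0)$. If $\lambda$ is the least power of two exceeding $\bar x(N)$, this is the only feasible solution of SDR$(\lambda)$. We halve $\lambda$ until it equals $1$.

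Given an optimal solution of SDR$(2\lambda)$, the bound (2.3) shows that some optimal solution of SDR$(\lambda)$ differs from it by $O(n\lambda)$ in $\ell_1$-norm. We find such a solution by dynamic programming over the stations.

A state records the changes so far in the sums of $x(i)$, of $\max\{x(i)-\bar x(i),0\}$, and of each $b_t(i)$. These $T+2$ numbers are multiples of $\lambda$ of size $O(n\lambda)$. There are $O(n^{T+2})$ states and $O(n^{T+1})$ choices at each of the $n$ stations, so a phase takes $O(n^{2T+4})$ operations. ∎

### A.2. Proof of Theorem 4 (ii)

We use Spencer's theorem [19] in its algorithmic form [2, 13]: given finitely many vectors in $[-1,1]^T$, one can find in polynomial time signs for which their signed sum has $\ell_\infty$-norm $O(\sqrt T)$. The bitwise rounding in Step 3 is that of [14], combined with pairing as in [5].

**Step 1: Solve the continuous relaxation.** The lines on which $d$, $b$, or $d+b$ is an integer divide $\mathbb R^2_+$ into triangles. Extend each $c_{it}$ affinely to every triangle. The inequalities (2.1) say that the extension is convex across every edge, so it is convex (cf. [10]).

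The relaxation of SDR is thus a linear program with an immediate separation oracle. The ellipsoid method [9] finds an optimal solution $(x,b)$ in time polynomial in the input length and the bit length of the cost values.

**Step 2: Make the bikes follow the docks.** Put

$$\xi=x-\lfloor x\rfloor,\qquad F=\{i:\xi(i)>0\},\qquad P=\{i\in F:x(i)>\bar x(i)\}.$$

Let $i\in F$ and $a=\lfloor x(i)\rfloor$. In the coordinates (docks, bikes), the point $(x(i),b_t(i))$ lies in a triangle with vertices $(a,\beta)$, $(a+1,\beta+1)$, and one of $(a+1,\beta)$ and $(a,\beta+1)$. This triangle contains a segment through the point that runs from $a$ docks to $a+1$ docks with some slope $\alpha_{ti}\in[0,1]$.

For $\eta\in[0,1]^F$, move along these segments to the dock numbers $\lfloor x(i)\rfloor+\eta(i)$. The total cost is then an affine function $f(\eta)$, and $f(\xi)$ is the optimal value of the relaxation. The number of bikes in season $t$ changes by $\sum_i\alpha_{ti}(\eta(i)-\xi(i))$. Since the data are integral, all constraints on the docks hold throughout the polytope

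$$
\Pi=\{\eta\in[0,1]^F:\ \eta(F)=\xi(F),\ \ \eta(P)\le\lceil\xi(P)\rceil\}.
$$

Note that $\xi(F)$ is an integer.

**Step 3: Round the docks.** Let $s=\lceil\log_2n\rceil$. Minimize $f$ over the intersection of $\Pi$ with a cell of the grid $2^{-s}\mathbb Z^F$ containing $\xi$. By total unimodularity, this gives a grid point $\eta$ with $f(\eta)\le f(\xi)$. Each bike total changes by at most $1$.

For $j=s,s-1,\dots,1$, do the following. The number of coordinates of $\eta$ that are odd multiples of $2^{-j}$ is even. Pair them so that at most one pair has exactly one member in $P$. Apply Spencer's theorem to the vectors $(\alpha_{ti}-\alpha_{ti'})_t$ of the pairs $\{i,i'\}$, and let $\sigma=\sum\pm(\chi_i-\chi_{i'})$ with the resulting signs.

Both points $\eta\pm2^{-j}\sigma$ belong to $2^{-j+1}\mathbb Z^F$. Both also belong to $\Pi$, because $\eta(P)$ changes only if it is an odd multiple of $2^{-j}$, and then only by $2^{-j}$. Replace $\eta$ by one of them at which $f$ does not increase.

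At the end $\eta$ is integral, and each bike total has changed by at most $1+\sum_j2^{-j}\,O(\sqrt T)=O(\sqrt T)$.

**Step 4: Round the bikes.** The docks are now integral, so the cost of season $t$ is affine on

$$\{b':\lfloor b_t\rfloor\le b'\le\lceil b_t\rceil,\ \ b'(N)\le\lceil b_t(N)\rceil\},$$

where $b_t$ is the current bike vector. This polytope is integral. Passing to an optimal vertex does not raise the cost and uses at most one more bike. ∎

### A.3. Proof of Theorem 4 (iii)

The *discrepancy* of sets $X_1,\dots,X_q\subseteq\{1,\dots,r\}$ is the minimum of $\max_j|\sigma(X_j)|$ over $\sigma\in\{\pm1\}^r$. Charikar, Newman, and Nikolov [3] proved that, for some constants $C,c>0$, it is NP-hard to distinguish discrepancy $0$ from discrepancy at least $c\sqrt r$ among systems with $q\le Cr$. We may assume that every $|X_j|$ is even, since otherwise the discrepancy is not $0$.

Take $n=r+1$, $\ell=0$, and $\gamma=r$. Let $u(i)=1$ and $\bar x(i)=0$ for $i\le r$, and let $u(n)=\bar x(n)=r$. For each $j$, create two seasons, with

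$$
(S_t,B_t)=\big(X_j,\ |X_j|/2\big)\qquad\text{and}\qquad(S_t,B_t)=\big(N\setminus X_j,\ r-|X_j|/2\big).
$$

Thus $T=2q$. Let $c_{it}(d,b)=\max\{u(i)-b,0\}$ for $i\in S_t$, and $c_{it}=0$ otherwise.

The total cost equals $K-\sum_tb_t(S_t)$, where $K=\sum_tu(S_t)$. Since $\sum_tx(S_t)=qr$, the cost is at least $K-qr$, however many bikes are available. Equality holds exactly when $b_t(S_t)=x(S_t)$ for all $t$.

If $\sigma$ has discrepancy $0$, put $x(i)=(1+\sigma(i))/2$ for $i\le r$ and leave the other docks at station $n$. This gives a feasible solution of cost $K-qr$.

Conversely, a solution of cost $K-qr$ with $s$ spare bikes has $x(S_t)\le B_t+s$ for all $t$. Hence $\big|x(X_j)-|X_j|/2\big|\le s$ for all $j$, and the discrepancy is at most $2s$. If $2\varepsilon_0\sqrt{2C}<c$, an algorithm using $\varepsilon_0\sqrt T$ spare bikes therefore distinguishes the two cases. ∎

## Appendix B. Proof of Proposition 8

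We first check that (2.1) also holds for $r=s$. By symmetry under negation, we may assume that $r$ is $(1,0)$, $(0,1)$, or $(1,-1)$. Then $r=r'+r''$, where $r',r''$ are the neighbors of $r$ in the cyclic order and $r'\ge0$. Two applications of (2.1) give

$$
\varphi(w+r)-\varphi(w)\le\varphi(w+r'+r)-\varphi(w+r')\le\varphi(w+2r)-\varphi(w+r).
$$

Now choose consecutive vectors $r,s$ whose cone contains $z$. The hypotheses imply that $g$ and $z-g$ lie in this cone too. As $r,s$ form a basis of $\mathbb Z^2$, we can write

$$g=a_1+\dots+a_p,\qquad z-g=a'_1+\dots+a'_q$$

with all terms in $\{r,s\}$. Put $w_{ij}=w+a_1+\dots+a_i+a'_1+\dots+a'_j$. Each coordinate of $w_{ij}$ lies between those of $w$ and $w+z$, so $w_{ij}\in\mathbb Z_+^2$. By (2.1) and its extension to $r=s$,

$$
\varphi(w_{ij})+\varphi(w_{i-1,j-1})\ge\varphi(w_{i-1,j})+\varphi(w_{i,j-1})\qquad(1\le i\le p,\ 1\le j\le q).
$$

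The sum of these inequalities is the assertion. ∎
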